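# PAC learning of P-represented distributions when the target is outside the class

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnoni, Mirolli, Montagna and Simi study classes of distributions over the natural numbers with a P-representation, that is, classes in which the probability of each point can be approximated in polynomial time. We ask what an efficient learner can achieve with this information when the target is only within $\ell_1$ distance $\delta$ of the class. Without a time bound, the error can be made linear in $\delta$. In polynomial time we obtain the error $\delta+\sqrt{2\delta}$ by conjecturing an index, and $\delta/2+\sqrt\delta$ by conjecturing a mixture. Both functions are exactly optimal, the first for all small $\delta$, and the second for all $\delta\le1$, even if any efficiently evaluable distribution may be conjectured. Optimality holds relative to an oracle for weak learning wrt the indexes. If injective one-way functions exist, it holds without oracles for selection from a list of indexes. The square root disappears for polynomially localized classes, and for all classes if $NP=RP$.

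## 1. Introduction

A class of hypotheses is seldom an exact description of the source of the examples, and one would like a small defect of the class to cause only a small error of the learner. For distributions with the distance $D(d,d')=\sum_x|d(x)-d'(x)|$, the statistical side of this problem is well understood. If one of finitely many hypotheses is within $\delta$ of the target, the minimum distance method [6, 19] finds one within $3\delta$, up to a term which vanishes as the sample grows. The factor 3 is optimal, and it becomes 2 if the conjecture need not be one of the hypotheses [4].

These methods compare the frequencies of certain sets with their probabilities under the hypotheses. Their fast versions are either given these probabilities or estimate them by sampling from the hypotheses (see e.g. [1, 5, 12]). The *P-representations* of Magnoni, Mirolli, Montagna and Simi [16] provide neither facility. Like the evaluators of [13], they only give the probabilities of single points. Accordingly, the two general efficient strategies of [16] assume something more. The frequentist strategy needs a polynomially localized class, and learning by tests needs the probabilities of suitable sets.

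When the target is in the class, one can do without such assumptions by comparing likelihoods. In this paper we ask what happens when it is not: *what is the least error that an efficient learner can guarantee for every P-represented class, if the target is within $\delta$ of the class?* To our knowledge the question has not been considered. The answer is

$$\delta+\sqrt{2\delta}\qquad\text{and}\qquad \frac\delta2+\sqrt\delta$$

in place of $3\delta$ and $2\delta$, respectively. In particular, no constant factor can be guaranteed.

The closest earlier results concern the Hellinger distance. The $\rho$-estimators of Baraud and Birgé [3] and the test of Suresh [18] use only the values of the hypotheses at the examples, and their guarantees imply an error $O(\sqrt\delta)$ wrt $D$. This leaves open whether the square root is merely the cost of passing from one distance to the other. It is also known that one particular rule, ranking by log-likelihood, achieves no constant factor [2]. Our lower bounds apply to all efficient rules, and they match the upper bounds in every term.

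In Section 3 we present two deterministic polynomial-time learners, both based on one inequality for truncated likelihood ratios. The truncation of likelihood ratios goes back to Huber [10]. The first learner has the min-max form of a $\rho$-estimator. The second builds a mixture greedily, as in Li and Barron [15]; the Hellinger robustness of maximum likelihood over convex classes is proved in [3]. What is new in this section is the inequality and the bounds it gives.

In Section 4 we construct finite configurations on which these bounds are approached. Independent coordinates suffice for $\delta/2+\sqrt\delta$. For $\delta+\sqrt{2\delta}$ we use a rotation of the circle which is interrupted at random times. As in [4], the target puts some mass on a small set which a short sample cannot recognize as small.

In Section 5 we turn the configurations into classes of distributions, first relative to an oracle and then from an injective one-way function. The second construction meets an obstacle peculiar to the definition of [16]. *Every* index must denote a distribution, although the way its mass is allocated has to be hidden. We overcome it by putting a zero-knowledge check into each example, so that the sum over all points averages over the verifier's coins.

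Finally, Section 6 shows that polynomial localization lowers the error to $\delta$, and that $NP=RP$ lowers it to $3\delta$. Thus a lower bound without an oracle would prove $NP\ne RP$.

## 2. Preliminaries

We follow the notation of [16]. The set of natural numbers is $\mathbf N$. Numbers are written in binary, and $l(x)$ is the length of $x$. A distribution over $\mathbf N$ is *finite* if it has finite support and rational values. The frequency distribution of a sample $\sigma$ is $f_\sigma$. Accuracy and confidence are both $1/n$, and $\delta\in[0,2]$ always bounds the distance of the target from a hypothesis. Polynomials have coefficients in $\mathbf N$. We write $a_+$ for $\max(a,0)$, and $E[Z;A]$ for the expectation of $Z$ times the indicator of $A$.

**Proposition 2.1** (Hoeffding [9]). *The mean of $m$ independent, identically distributed variables with values in $[0,B]$ differs from its expectation by more than $\beta$ with probability at most $2\exp(-2m\beta^2/B^2)$.*

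**Definition 2.2.** A class $\mathscr D=\langle d_j:j\in\mathbf N\rangle$ is *P-represented* if there is a P-time function $g$ with non-negative rational values such that $|g(j,M,x)-d_j(x)|<1/M$ for all $j,x$ and all $M>0$.

A *subdistribution* is a non-negative function $e$ on $\mathbf N$ with $\sum_xe(x)\le1$. For a distribution $d$ and a non-negative function $e$, let

$$D^+(d,e)=2\sum_x(d(x)-e(x))_+=2-2\sum_x\min(d(x),e(x)).$$

If $e$ is a distribution, then $D^+(d,e)=D(d,e)$.

All our learners run in polynomial time, and they may use coins. A *proper* learner outputs an index $j=\Phi(\sigma,n)$, and its error is $D(d,d_j)$. A *free* learner computes non-negative rationals $e(x)=\Phi(\sigma,n,x)$, using the same coins for all $x$. Its error is $D^+(d,e)$ if $e$ is a subdistribution, and $\infty$ otherwise.

**Definition 2.3.** A learner *$(\delta,\varepsilon)$-learns* $\mathscr D$ if there is a polynomial $P$ such that, whenever $D(d,d_i)\le\delta$ and $\sigma$ consists of $m\ge P(i,n)$ independent examples from $d$, its error is less than $\varepsilon+1/n$ with probability greater than $1-1/n$.

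For a deterministic proper learner and $\delta=\varepsilon=0$, this is computable weak PAC learning wrt the indexes [16, Definition 2.15].

**Definition 2.4.** A *selector* is a learner which also receives a list $j_1,\dots,j_K$ of indexes. A proper selector must output a member of the list. A selector *$(\delta,\varepsilon)$-selects* from $\mathscr D$ if, for some polynomial $P$, the conclusion of Definition 2.3 holds whenever $\min_kD(d,d_{j_k})\le\delta$ and $m\ge P(K,n)$.

A selector yields a learner with the same $(\delta,\varepsilon)$. One runs it on the list $0,\dots,K-1$, where $K\le m$ is greatest such that $P(K,n)\le m$. This list contains $i$ once $m\ge i+1+P(i+1,n)$.

**Lemma 2.5.** *Let $\mathscr D$ be P-represented, and let $1/\beta$ be a positive integer. There are strictly positive rational subdistributions $p_j$, with $p_j(x)$ computable in P-time from $j,x,1/\beta$, such that $|D^+(d,p_j)-D(d,d_j)|\le\beta$ for every distribution $d$. The same bound holds for a mixture of the $p_j$ and the corresponding mixture of the $d_j$.*

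**Proof.** Let $M_x=4(x+1)(x+2)/\beta$, so that $\sum_x2/M_x=\beta/2$. Define
$$p_j(x)=\frac{g(j,M_x,x)+1/M_x}{1+\beta/2}.$$
The numerator lies strictly between $d_j(x)$ and $d_j(x)+2/M_x$. Hence $p_j$ is a positive subdistribution, and both $\sum_x(p_j(x)-d_j(x))_+$ and $\sum_x(d_j(x)-p_j(x))_+$ are at most $\beta/2$. These two bounds pass to mixtures, and they imply the claim. □

By this lemma, a learner whose conjectures belong to any other P-represented class can be turned into a free learner. So lower bounds for free learners cover all such spaces of hypotheses.

## 3. Learning from the probabilities of points

Fix a target $d$. For strictly positive subdistributions $p,q$ and for $0<s\le1$, let
$$L_s(p,q)=\sum_xd(x)\min\left(2+4s,\frac{p(x)}{q(x)}\right).$$
Let $\hat L_s(p,q)$ be the same sum with $f_\sigma$ in place of $d$. It is a mean of $m$ independent variables with values in $[0,6]$.

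**Lemma 3.1.** *The following inequalities hold:*

(a) $L_s(q,p)\le1+(1+2s)D^+(d,p)$.

(b) $D^+(d,q)\le s+\dfrac{(1+2s)D^+(d,p)+L_s(p,q)-1}{4s}$.

**Proof.** Let $B=2+4s$. Since $d\le p+(d-p)_+$, we have $d\min(B,q/p)\le q+B(d-p)_+$ at every point. Summing gives (a).

For (b), we claim that for all $t>0$,
$$8s\min(1,t)\ge B-(1-2s)^2t-\min(B,1/t).\tag{3.1.1}$$
This is trivial if $1/t\ge B$. Otherwise, for $t\le1$ it reads $(1+2s)^2t+1/t\ge2(1+2s)$, and for $t\ge1$ it reads $(1-2s)^2t+1/t\ge2(1-2s)$. Both follow from the inequality between the arithmetic and geometric means.

Take $t=q(x)/p(x)$ and multiply (3.1.1) by $w=\min(d(x),p(x))$. Since $w\le d(x)$ and $wt\le q(x)$, at every point we obtain
$$8s\min(d,q)\ge B\min(d,p)-(1-2s)^2q-d\min(B,p/q).$$
Summing over all points,
$$8s-4sD^+(d,q)\ge 2+4s-(1+2s)D^+(d,p)-(1-2s)^2-L_s(p,q),$$
which is (b). □

In the next two proofs $N=6n$ and $\beta=1/N^2$. We number the listed hypotheses $1,\dots,K$, take their approximations $p_k$ from Lemma 2.5, and fix $i$ such that $D(d,d_i)\le\delta$. Thus $D^+(d,p_i)\le\delta+\beta$. Neither selector needs to know $\delta$. If $m<n$, they give a default answer, so time polynomial in $n$ is allowed.

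**Theorem 3.2.** *Every P-represented class has a deterministic proper selector which $(\delta,\delta+\sqrt{2\delta})$-selects for all $\delta$, using $O(n^4\log(2Kn))$ examples.*

**Proof.** Let $s$ range over $\{1/N,2/N,\dots,1\}$. The selector outputs the least $j$ which minimizes
$$\Gamma(j)=\max_{k,s}\frac{\hat L_s(p_k,p_j)-1}{1+2s}.$$
This takes polynomial time. By Proposition 2.1, all $K^2N$ values $\hat L_s(p_k,p_j)$ are within $\beta$ of their expectations, except with probability $2K^2N\exp(-m\beta^2/18)$. This is less than $1/n$ for the stated number of examples.

Suppose that they are all within $\beta$. Lemma 3.1(a) gives $\Gamma(i)\le\delta+2\beta$. The output $j$ therefore satisfies $\Gamma(j)\le\delta+2\beta$, and so
$$L_s(p_i,p_j)-1\le(1+2s)(\delta+3\beta)$$
for every $s$ in the grid. By Lemmas 3.1(b) and 2.5,
$$D(d,d_j)\le\delta+s+\frac{\delta}{2s}+3\beta+\frac\beta s.$$
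Choose the least grid point $s\ge\sqrt{\delta/2}$. The right-hand side is then at most $\delta+\sqrt{2\delta}+5/N$, and $5/N<1/n$. □

**Theorem 3.3.** *Every P-represented class has a deterministic free selector which $(\delta,\delta/2+\sqrt\delta)$-selects for all $\delta$, using $O(n^8\log^2(2K))$ examples. The selector also finds a mixture of the listed distributions with the same guarantee.*

**Proof.** Start with $q=q_0=\frac1K\sum_kp_k$, and let $\gamma=\beta/50$. As long as there is a $k$ with $\hat L_1(p_k,q)>1+\beta$, take the least such $k$ and replace $q$ by $(1-\gamma)q+\gamma p_k$. Conjecture the final $q$.

Consider one step, and let $u=\min(6,p_k/q)$. At each point, $\ln q$ increases by at least
$$\ln(1+\gamma(u-1))\ge\gamma(u-1)-25\gamma^2.$$
Hence $\sum_xf_\sigma(x)\ln q(x)$ increases by at least $\gamma\beta-25\gamma^2=\beta^2/100$. Every mixture of the $p_k$ is at most $Kq_0$, so there are at most $R=100\beta^{-2}\ln K$ steps. The weights have polynomially many digits, and the computation takes polynomial time.

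The final $q$ is determined by the sequence of chosen indexes. It therefore belongs to a set of at most $(K+1)^R$ mixtures which does not depend on the sample. By Proposition 2.1 and a union bound over this set, $L_1(p_i,q)\le1+2\beta$ except with probability $2(K+1)^R\exp(-m\beta^2/18)$. This is less than $1/n$ for the stated number of examples.

Now $L_s\le L_1$ for $s\le1$. Applying Lemma 3.1(b) with $s=\frac12\sqrt{\delta+3\beta}$, we get
$$D^+(d,q)\le\frac{\delta+\beta}2+\sqrt{\delta+3\beta}\le\frac\delta2+\sqrt\delta+\frac3N.$$
Passing to the corresponding mixture of the $d_k$ adds at most $\beta$. □

## 4. Hard configurations

We now describe $K$ possible situations which a learner will be unable to tell apart. In all of them an example has a random type $\tau$, always with the same law, and hypothesis $k$ gives it a probability proportional to $r_k(\tau)$. In situation $i$, the target gives it a probability proportional to $\rho_i(\tau)$. The situations differ in the number of points of each type.

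**Definition 4.1.** A *configuration* consists of a finite set $T$, a strictly positive distribution $\nu$ over $T$, and functions $r_1,\dots,r_K\ge0$ and $\rho_1,\dots,\rho_K>0$ on $T$, all with rational values, such that $E[r_k/\rho_i]\le1$ for all $i,k$. Expectations are wrt $\nu$. We put
$$D_{ik}=2-2E[\min(1,r_k/\rho_i)].$$
Suppose that $D_{ii}\le\delta$ for all $i$. The configuration is *properly $(\delta,\varepsilon)$-hard* if for every $k$ there is an $i$ with $D_{ik}>\varepsilon$. It is *freely $(\delta,\varepsilon)$-hard* if, for some rational $\kappa>0$,
$$\kappa+E\left[\max_{\psi\ge0}\frac1K\sum_i\left(\min\left(1,\frac\psi{\rho_i}\right)-\frac{\kappa\psi}{\rho_i}\right)\right]<1-\frac\varepsilon2.\tag{4.1.1}$$

Consider a random vector $(r_1,\dots,r_K)$ whose coordinates lie in $\{0\}\cup[c,C]$, where $0<c\le1\le C$. We call it *$\eta$-balanced* if, for all $i,k$,
$$Pr(r_i=0)=\eta\quad\text{and}\quad E[r_k/r_i;\,r_i>0]\le1.$$
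For such a vector and for $0<\gamma<1/4$, define
$$\rho_i=\begin{cases}r_i/(1-2\gamma)&\text{if }r_i>0,\\ C/\gamma&\text{otherwise.}\end{cases}\tag{4.1.2}$$
Splitting each expectation according to whether $r_i>0$, we obtain
$$E[r_k/\rho_i]\le1-\gamma,\qquad D_{ii}\le2\eta+4\gamma,\qquad D_{ik}\ge2-2O_{ik}-2\gamma,\tag{4.1.3}$$
where $O_{ik}=E[\min(1,r_k/r_i);\,r_i>0]$.

**Lemma 4.2.** *Suppose that a vector is $\eta$-balanced with $2\eta<\delta$, and that for every $k$ there is an $i$ with $2-2O_{ik}>\varepsilon$. Then there is a properly $(\delta,\varepsilon)$-hard configuration with the same $K$.*

**Proof.** By (4.1.3), all the required inequalities hold strictly for small $\gamma$. They concern finitely many expectations of continuous functions of $(r,\rho)$ on a compact set. So they still hold for a close enough approximation of the law of $(r,\rho)$ by a finitely supported rational law. □

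**Example 4.3.** If $0<\delta\le1$ and $\varepsilon<\delta+\sqrt{\delta(2-\delta)}$, there is a properly $(\delta,\varepsilon)$-hard configuration with $K=2$.

**Proof.** Take $2\eta$ slightly below $\delta$. Let $w=1-2\eta$, and let $u<1$ solve $u+1/u=2/w$. Give probability $w/2$ to each of $(1,u)$ and $(u,1)$, and probability $\eta$ to each of $(1,0)$ and $(0,1)$. This vector is $\eta$-balanced, and
$$2-2O_{12}=2-2O_{21}=2-w(1+u)=1-w+\sqrt{1-w^2}.$$
Now apply Lemma 4.2. □

So two hypotheses already force the square root. To obtain the exact bounds we use the cases of equality in (3.1.1), namely $1/t=1\pm2s$. For $0<s<1/2$, let
$$A_+=\frac{(1+2s)(1-s)}2,\qquad A_-=\frac{(1-2s)(1+s)}2.$$
Direct calculation gives $A_++A_-=1-2s^2$ and
$$A_+(1+2s)+A_-(1-2s)=\frac{A_+}{1+2s}+\frac{A_-}{1-2s}=1,\qquad \frac{A_+}{1+2s}+A_-=1-s-s^2.\tag{4.3.1}$$

**Theorem 4.4.** *If $0<\delta\le1$ and $\varepsilon<\delta/2+\sqrt\delta$, there is a freely $(\delta,\varepsilon)$-hard configuration.*

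**Proof.** Choose a rational $s>0$ such that $4s^2<\delta$ and $2s+2s^2>\varepsilon$. Let $r_1,\dots,r_K$ be independent, with values $1+2s$, $1-2s$, $0$ of probabilities $A_+$, $A_-$, $2s^2$. By (4.3.1), $E[r_k]=E[1/r_i;\,r_i>0]=1$, so the vector is $2s^2$-balanced.

Let $\kappa=A_+/(1+2s)$. Define $\rho_i$ by (4.1.2), with $C=2$ and a small rational $\gamma\le\kappa/4$. By (4.1.3), this is a configuration with $D_{ii}\le\delta$.

Fix $\psi\ge0$, and consider
$$F(\psi)=E[\min(1,\psi/\rho_1)-\kappa\psi/\rho_1].$$
The event $r_1=0$ contributes at most $\gamma\psi$. With $\psi'=(1-2\gamma)\psi$, the event $r_1>0$ contributes
$$A_+\min\left(1,\frac{\psi'}{1+2s}\right)+A_-\min\left(1,\frac{\psi'}{1-2s}\right)-\kappa\psi'\le\min\left(A_-,1-\frac{\kappa\psi}2\right).$$
Thus $F(\psi)<0$ for $\psi>4/\kappa$, and $F(\psi)\le A_-+4\gamma/\kappa$ for all $\psi$.

The variables $\rho_i$ take three values, and the maximum in (4.1.1) is attained at some $\psi$ not exceeding the largest of them. By the law of large numbers for the frequencies of these values, the left-hand side of (4.1.1) tends, as $K\to\infty$, to
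$$\kappa+\max_\psi F(\psi)\le1-s-s^2+4\gamma/\kappa.$$
For small $\gamma$ this is less than $1-\varepsilon/2$. □

For proper learners we need a cycle of hypotheses, each of which is as bad as possible when the next one is nearly correct.

**Theorem 4.5.** *There is $\delta_0>0$ such that, if $0<\delta\le\delta_0$ and $\varepsilon<\delta+\sqrt{2\delta}$, there is a properly $(\delta,\varepsilon)$-hard configuration.*

**Proof.** Let $s>0$ be small, and let $\eta=s^2$. All constants in the $O$ terms are absolute. Put $a=\ln(1+2s)$, $b=-\ln(1-2s)$ and $G=a+b$. Then
$$G=4s+\tfrac{16}3s^3+O(s^5),\qquad b/G=\tfrac12+\tfrac s2+\tfrac{s^3}3+O(s^5).$$
Let $\lambda$ be the uniform law on $[0,G)$, and let $Ry=y+a \bmod G$. Thus $R$ adds $a$ on $I_+=[0,b)$ and subtracts $b$ on $I_-=[b,G)$.

Define a function $\theta$, equal to a constant $\theta_\pm$ on $I_\pm$, by
$$(1-\eta)\lambda(I_\pm)(1-\theta_\pm)=A_\pm.$$
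Then $(1-\eta)\lambda(I_\pm)\theta_\pm=s^2/2\mp s^3/6+O(s^5)$, and these two quantities add up to exactly $\eta$. Hence
$$\theta_\pm=\eta\left(1\mp\tfrac43s+O(s^2)\right),$$
and $(1-\eta)\theta/\eta$ is the density wrt $\lambda$ of a probability law $\mu$.

Consider the following Markov chain on $[0,G)\cup\{\dagger\}$. From $y\ne\dagger$ it moves to $\dagger$ with probability $\theta(y)$, and to $Ry$ otherwise. From $\dagger$ it moves to $Ry$, where $y$ is drawn from $\mu$. Let $\pi$ be the law which equals $(1-\eta)\lambda$ on $[0,G)$ and gives mass $\eta$ to $\dagger$. It is stationary, because $(1-\eta)(1-\theta)\lambda+\eta\mu=(1-\eta)\lambda$ and $R$ preserves $\lambda$.

Let $(y_k)_{k\in\mathbf Z}$ be the stationary chain. Put $r_k=\exp(y_k)$ if $y_k\ne\dagger$, and $r_k=0$ otherwise. The event that $r_0,r_1>0$ and $r_1/r_0=1\pm2s$ has probability $A_\pm$. So (4.3.1) gives
$$E[r_1/r_0;\,r_0>0]=E[r_0/r_1;\,r_1>0]=1,\qquad O_{10}=1-s-s^2.\tag{4.5.1}$$
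It remains to control coordinates which are farther apart. Let $Y_k=y_k-G/2$ if $y_k\ne\dagger$, and $Y_k=0$ otherwise.

**Claim 1.** For $k\ne0$, the law of $y_k$ given $y_0=\dagger$ is at most $(1+O(s))\pi$, and
$$|E[Y_k\mid y_0=\dagger]|\le\tfrac43s^2+O(s^3).$$

*Proof.* Let $\xi$ be the law of $y_1$ given $y_0=\dagger$. Its density wrt $\lambda$ lies in $[1-\omega,1+\omega]$, where $\omega=\frac43s+O(s^2)$. Let $\xi'$ be $(1-\eta)\xi$ together with mass $\eta$ at $\dagger$. Then
$$(1-\omega)\pi\le\xi'\le(1+\omega)\pi,\qquad \xi\le\xi'/(1-\eta),$$
and the $L_1$ distance between $\xi$ and $\xi'$ is at most $2\eta$. All these relations are preserved by further steps of the chain, which proves the first assertion for $k>0$.

Under $\pi$, the variable $Y_k$ has mean 0 and mean absolute value at most $G/4$. Also $|Y_k|\le G/2$. So its conditional mean is at most $\omega G/4+\eta G$ in absolute value, which proves the second assertion.

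For $k<0$ use the reversed chain. It also preserves $\pi$, and its first step from $\dagger$ has law $\mu$.

**Claim 2.** If $s$ is small enough, then for all $k\ge2$, both $E[r_k/r_0;\,r_0>0]$ and $E[r_0/r_k;\,r_k>0]$ are less than 1.

*Proof.* Let $V$ be the event that $y_0\ne\dagger$ and $y_k\ne\dagger$. On $V$ let $Z=\pm(y_k-y_0)$, with the sign corresponding to the expectation considered. Let $\varphi(z)=e^z-1-z\ge0$. We must bound
$$M=Pr(V)+E[Z;V]+E[\varphi(Z);V].$$
By Claim 1,
$$Pr(V)=1-2\eta+Pr(y_0=y_k=\dagger)\le1-2s^2+s^4+O(s^5).\tag{4.5.2}$$
Since $E[Y_0]=E[Y_k]=0$, Claim 1 also gives
$$|E[Z;V]|=\eta\,\big|E[Y_0\mid y_k=\dagger]-E[Y_k\mid y_0=\dagger]\big|\le\tfrac83s^4+O(s^5).\tag{4.5.3}$$

Let $W$ be the event that $\dagger$ occurs among $y_1,\dots,y_{k-1}$, and let $q=1-(1-\theta_+)^{k-1}$. Note that $\theta_+<\theta_-$. Given any $y_0\ne\dagger$, the probability of $W$ is at most
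$$1-(1-\theta_-)^{k-1}\le(\theta_-/\theta_+)q=(1+O(s))q,$$
by concavity. Apply the Markov property at the first visit to $\dagger$, and then Claim 1. Since $\iint(y-y')^2\,d\lambda\,d\lambda=G^2/6$, we get
$$E[\varphi(Z);V\cap W]\le(1+O(s))\,q\,G^2/12=q\left(\tfrac43s^2+O(s^3)\right).\tag{4.5.4}$$

On $V\setminus W$ we have $y_k=R^ky_0$. Therefore
$$E[\varphi(Z);V\setminus W]\le(1-\eta)(1-\theta_+)(1-q)\Psi,\qquad \Psi=\int\varphi(\pm(R^ky-y))\,d\lambda.$$
Write the fractional part of $ka/G$ as $\frac12+z$. Under $\lambda$, the difference $R^ky-y$ equals $(z+\frac12)G$ with probability $\frac12-z$, and $(z-\frac12)G$ otherwise. Its second, third and fourth moments are
$$(\tfrac14-z^2)G^2,\qquad 2z(\tfrac14-z^2)G^3,\qquad(\tfrac14-z^2)(\tfrac14+3z^2)G^4.$$
With $\zeta=|z|/s$, Taylor's formula gives
$$\Psi\le2s^2+\left(6+\tfrac{16}3\zeta-8\zeta^2\right)s^4+O(s^5).$$
The function $\frac{16}3\zeta-8\zeta^2$ is always at most $8/9$, and it is at most $-10$ for $\zeta\ge3/2$. Recall that $a/G=\frac12-\frac s2+O(s^3)$. For $2\le k\le11$, it follows that $\zeta=k/2+O(s^2)$ if $k$ is odd, and $|z|=\frac12-O(s)$ if $k$ is even.

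So let $h_k=-10$ for $k\le11$, and $h_k=8/9$ for $k\ge12$. Since $(1-\eta)(1-\theta_+)=1-2s^2+O(s^3)$,
$$E[\varphi(Z);V\setminus W]\le(1-q)\left(2s^2+(2+h_k)s^4\right)+O(s^5).\tag{4.5.5}$$
Adding (4.5.2)–(4.5.5),
$$M-1\le\left(\tfrac{11}3+(1-q)(2+h_k)\right)s^4-q\left(\tfrac23s^2-O(s^3)\right)+O(s^5).$$
If $k\le11$, then $q=O(s^2)$, and the right-hand side is at most $-\frac{13}3s^4+O(s^5)$. If $k\ge12$, then $q\ge11s^2-O(s^3)$, and the right-hand side is at most
$$\left(\tfrac{11}3+\tfrac{26}9-\tfrac{22}3\right)s^4+O(s^5)=-\tfrac79s^4+O(s^5).$$
Both bounds are uniform in $k$. This proves Claim 2.

We return to the theorem. Choose $\delta_0$ so that the construction and Claim 2 are valid whenever $2s^2<\delta_0$. Given $\delta$ and $\varepsilon$, take $s$ with $2s^2<\delta$ and $2s+2s^2>\varepsilon$.

By (4.5.1) and Claim 2, $(r_1,\dots,r_K)$ is $s^2$-balanced for every $K$. It remains so after an independent uniform cyclic shift of its coordinates. Two cyclically consecutive coordinates of the shifted vector were consecutive in the chain with probability $1-1/K$. Hence, with subscripts modulo $K$,
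$$O_{k+1,k}\le1-s-s^2+1/K\quad\text{for every }k.$$
For large $K$, Lemma 4.2 applies. □

## 5. Classes on which the bounds cannot be improved

Fix a configuration, and let $\rho^*$ be the largest value of the functions $\rho_i$. An *$i$-realization* consists of a rational $\alpha>0$, a finite set $X\subseteq\mathbf N$ partitioned into sets $X_\tau$ ($\tau\in T$), and distributions $d,d^1,\dots,d^K$ such that
$$Card(X_\tau)=\frac{\nu(\tau)}{\alpha\rho_i(\tau)},\qquad d(x)=\alpha\rho_i(\tau),\quad d^k(x)=\alpha r_k(\tau)\quad\text{for }x\in X_\tau.$$
Then $d(X_\tau)=\nu(\tau)$, $d(X)=1$, and $D(d,d^k)=D_{ik}$.

In *experiment $i$* we choose at random an $i$-realization, together with indexes for the $d^k$. The number $\alpha$ is fixed and is the same in all experiments. We run a learner or selector $\Phi$ on $m$ examples from $d$, and draw one further example $x$. We record an outcome $Y$, and define failure, as follows.

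- If $\Phi$ is proper, $Y$ is the least $k$ such that $\Phi$ outputs the chosen index of $d^k$, or 0 if there is none. *Failure* means that $Y=0$ or $D_{iY}\ge\varepsilon+1/n$.
- If $\Phi$ is free with conjecture $e$, then $Y=(\tau,\psi)$, where $x\in X_\tau$ and $\psi=\min(e(x)/\alpha,\rho^*)$. *Failure* means that $\sum_{x'\in X}e(x')>1$ or $D^+(d,e)\ge\varepsilon+1/n$. It depends only on the values of $e$ on $X$.

We write $E_i$ for expectation in experiment $i$.

**Lemma 5.1.** *Let the configuration be properly (freely) $(\delta,\varepsilon)$-hard. There are $n$ and bounded P-time functions $F_1,\dots,F_K$ of $Y$, depending only on the configuration and on $\varepsilon$, with the following property. If a proper (free) $\Phi$ fails with probability less than $1/n$ in every experiment, then $E_i[F_i]-E_1[F_i]>1/n$ for some $i$.*

**Proof.** In the proper case, take $n>2K$ such that $\varepsilon+1/n<\min_k\max_iD_{ik}$. Let $F_i(Y)=0$ if $Y$ is a failure in experiment $i$, and $F_i(Y)=1$ otherwise. Then $\sum_iF_i\le K-1$ always, while $\sum_iE_i[F_i]>K-K/n$. So the $K$ differences add up to more than $1-K/n>K/n$.

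In the free case, let
$$F_i(\tau,\psi)=\min(1,\psi/\rho_i(\tau))-\kappa\psi/\rho_i(\tau),\qquad v=1-\varepsilon/2-\kappa.$$
These functions are bounded, because $\psi\le\rho^*$. In experiment 1 the type $\tau$ has law $\nu$. So by (4.1.1), $\frac1K\sum_iE_1[F_i]\le v-c$ for some $c>0$ which does not depend on $n$ or $\Phi$.

In experiment $i$, condition on the realization and on $e$. The mean of $F_i$ is then
$$\sum_{x\in X}\min(d(x),e(x))-\kappa\sum_{x\in X}\min(e(x),\alpha\rho^*).$$
In the absence of failure this is at least $v-1/(2n)$. Hence $E_i[F_i]\ge v-O(1/n)$, where the constant depends only on the configuration and on $\varepsilon$. Any large $n$ works. □

**Theorem 5.2.** *There is a class $\mathscr D$ of finite distributions, P-represented relative to the oracle $(j,x)\mapsto d_j(x)$, with the following property. Whenever there is a properly (freely) $(\delta,\varepsilon)$-hard configuration, no proper (free) learner with this oracle $(\delta,\varepsilon)$-learns $\mathscr D$.*

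**Proof.** We may replace $\delta$ by $\max_iD_{ii}$, and $\varepsilon$ by a slightly larger rational. So there are countably many requirements, each given by a clocked oracle machine $\Phi$, a polynomial $P$, a rational $\varepsilon$ and a hard configuration. We meet them one at a time.

Suppose that $d_j$ has been defined for $j<J$. Take $n$ from Lemma 5.1, and let $m=P(J+K,n)$. Choose a small $\alpha$ for which all the numbers $\nu(\tau)/(\alpha\rho_i(\tau))$ are integers. Then choose a large $U$, beyond all the supports used so far. Let $t$ bound the running time of $\Phi$ when its examples and its argument $x$ are less than $2U$. We can take $t$ polynomial in $\log U$, with $2^t>J+K$.

In experiment $i$, choose disjoint sets $X_\tau$ of the prescribed sizes, and one more point $z$, uniformly at random in $[U,2U)$. Let $d^k$ have the prescribed values on $X$ and its remaining mass at $z$. This is possible because $d^k(X)=E[r_k/\rho_i]\le1$. Give $d^1,\dots,d^K$ the indexes $J,\dots,J+K-1$. Let all further indexes up to $2^t$ denote the point mass at 0. For large $U$, the non-zero values of the $d^k$ are shorter than the points which carry them, as a relativized P-representation requires.

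The $m+1$ examples are distinct except with probability at most $(m+1)^2\alpha\rho^*$. Apart from this event, they can be coupled with uniformly chosen distinct points of $[U,2U)$ carrying independent types of law $\nu$. Given these points and types, the rest of $X\cup\{z\}$ is uniformly placed among the other points.

Consider the run of $\Phi$ in which every query to a $d^k$ outside the $m+1$ examples is answered by 0. It agrees with the true run unless it queries the rest of $X\cup\{z\}$. This has probability at most
$$t\,(Card(X)+1)/(U-m-1).$$
So by taking $\alpha$ small and then $U$ large, we make the law of $Y$ arbitrarily close to a law which does not depend on $i$.

By Lemma 5.1, in some experiment $i$ the probability of failure is at least $1/n$. Fix a choice of the $X_\tau$ and of $z$ for which this is still true. The target is within $\delta$ of $d_{J+i-1}$, and failure implies an error of at least $\varepsilon+1/n$. This includes the proper case with $Y=0$, where the conjectured distribution vanishes on $X$ and the error is 2. Later stages only define indexes above $2^t$, which the relevant runs can neither query nor output. □

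To remove the oracle we use sealed envelopes. Let $f$ be an injective one-way function. An *envelope* is a triple $(v,z,c)$, where $v,z$ are binary strings and $c$ is a bit. An *opening* is a string $y$ of the same length as $z$ such that $f(y)=v$. It reveals the *content* $c\oplus\langle y,z\rangle$, where the inner product is taken modulo 2. An envelope has at most one opening.

To *seal* a bit $b$ with parameter $\ell$, choose $y,z\in\{0,1\}^\ell$ uniformly and form $(f(y),z,b\oplus\langle y,z\rangle)$. Strings are sealed bit by bit.

**Proposition 5.3** (Goldreich and Levin [7]). *For every probabilistic P-time machine, the difference between its probabilities of accepting a sealed 0 and a sealed 1 tends to 0 as $\ell\to\infty$.*

The next proof uses a cut-and-choose check of the kind found in zero-knowledge proofs [8], with secrets split into two random shares as in [14].

**Theorem 5.4.** *Assume that injective one-way functions exist. There is a P-represented class $\mathscr D$ of finite distributions with the following property. Whenever there is a properly (freely) $(\delta,\varepsilon)$-hard configuration, no proper (free) selector $(\delta,\varepsilon)$-selects from $\mathscr D$.*

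**Proof.** We identify sets with their characteristic vectors. A *well-formed index* explicitly lists the following data.

1. A finite set $\Lambda$, a non-empty family $\mathscr S$ of subsets of $\Lambda$, and a number $h\ge1$.
2. Rational weights $w(u)\ge0$ for $u\in\Lambda$, such that $w(S)\le1$ for all $S\in\mathscr S$, and $w(\Lambda)\le2^h$. Here $w(S)=\sum_{u\in S}w(u)$.
3. A sequence of $H\ge1$ *boxes*. For each $t=1,\dots,h$, a box has envelopes for two vectors $A_t,B_t\in\{0,1\}^\Lambda$, for a table $Q_t$ with $Card(\mathscr S)$ rows in $\{0,1\}^\Lambda$, and for a row number $a_t$.

Nothing is required of the contents of the envelopes, so well-formedness is decidable in P-time. All other indexes denote the point mass at 0.

A *ticket* consists of a box number $b$, an element $u\in\Lambda$, a string $c\in\{0,1\}^h$, and the following openings in box $b$, for each $t$:

- openings of $A_t(u)$ and $B_t(u)$, showing that $A_t(u)\oplus B_t(u)=1$;
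- if $c_t=0$, openings of $A_t$ and $Q_t$, showing that every row of $Q_t$ has the form $A_t\oplus S$ with $S\in\mathscr S$;
- if $c_t=1$, openings of $B_t$, of $a_t$ and of row $a_t$ of $Q_t$, showing that this row is $B_t$.

Tickets are coded by odd numbers in a fixed canonical way. Since openings are unique, there is at most one ticket for each $(b,u,c)$. For a well-formed index $j$, let $d_j$ give mass $w(u)/(H2^h)$ to each ticket, and the remaining mass to the even number $z_j=2^{2^{l(j)}}$.

**Claim 1.** This defines a P-represented class of finite distributions.

*Proof.* We show that the tickets of each box have total mass at most $1/H$. Suppose first that, for some $t$, the checks for $c_t=0$ and for $c_t=1$ can both be passed. Then $S=A_t\oplus B_t$ belongs to $\mathscr S$, and every ticket of the box has $u\in S$. So the mass is at most $w(S)/H\le1/H$. Otherwise all tickets of the box have the same $c$, and the mass is at most $w(\Lambda)/(H2^h)\le1/H$.

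If $x\ne z_j$, we compute $d_j(x)$ by checking whether $x$ is a ticket. If $x=z_j$, we find all openings and all tickets by exhaustive search. This takes time $2^{O(l(j))}$, which is polynomial in $l(x)$. This proves Claim 1.

Now suppose that $\Phi$ $(\delta,\varepsilon)$-selects with polynomial $P$, and fix a hard configuration. Take $n$ from Lemma 5.1, and let $m=P(K,n)$. Choose a positive integer $M$ such that all the numbers $N_{i\tau}=M\nu(\tau)/\rho_i(\tau)$ are integers, and let
$$\Lambda=T\times\{1,\dots,\max_{i,\tau}N_{i\tau}\}.$$
Call the first coordinate of $u\in\Lambda$ its type. Let $\mathscr S_i$ consist of the sets with exactly $N_{i\tau}$ elements of each type $\tau$, and let $\mathscr S=\bigcup_i\mathscr S_i$.

For $u$ of type $\tau$, put $w_k(u)=r_k(\tau)/M$. If $S\in\mathscr S_i$, then $w_k(S)=E[r_k/\rho_i]\le1$. Choose $h\ge1$ such that $w_k(\Lambda)\le2^h$ for all $k$.

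In experiment $i$ we fill $H$ boxes independently. For each box, choose $S\in\mathscr S_i$ uniformly. Then, independently for each $t$, choose $A_t$ uniformly, let $B_t=A_t\oplus S$, let $Q_t$ list $\{A_t\oplus S':S'\in\mathscr S\}$ in random order, and let $a_t$ be the position of $B_t$. Seal everything with parameter $\ell$. The selector receives the $K$ indexes which have these boxes and the weights $w_1,\dots,w_K$.

These indexes have the same tickets, $H2^hN_{i\tau}$ of each type $\tau$. So we have an $i$-realization with $\alpha=1/(MH2^h)$. To draw an example from its target, one chooses $b$ and $c$ uniformly, a type $\tau$ according to $\nu$, and a uniform element $u$ of type $\tau$ in the set $S$ of box $b$.

**Claim 2.** Given that the $m+1$ examples come from distinct boxes, the joint law of their triples $(b,u,c)$ and of the contents they reveal does not depend on $i$.

*Proof.* The boxes are independent, so it suffices to consider one example. By symmetry, $u$ is uniform among all the elements of $\Lambda$ of its type. Now condition on $S$, $u$ and $c$. If $c_t=0$, the ticket reveals a uniform $A_t$, a random ordering of $\{A_t\oplus S':S'\in\mathscr S\}$, and the bit $B_t(u)=A_t(u)\oplus1$. If $c_t=1$, it reveals a uniform $B_t$, an independent uniform $a_t$, a row equal to $B_t$, and the bit $A_t(u)=B_t(u)\oplus1$. These data are independent for distinct $t$, and their law does not involve $S$. This proves Claim 2.

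Two examples share a box with probability at most $(m+1)^2/H$. Fix $H$ so large that this event contributes less than $1/(2n)$ to each difference $E_i[F_i]-E_1[F_i]$. All parameters except $\ell$ are now constants.

Modify each experiment by sealing 0 in every envelope which none of the $m+1$ examples opens. The contents, and the choice of the envelopes to be opened, can be drawn before sealing, and they have finitely many possible values. Moreover, $F_i(Y)$ is bounded and is computed in time polynomial in $\ell$. Fix those values, and apply Proposition 5.3 to one envelope at a time, with a machine whose probability of acceptance approximates an affine function of $F_i(Y)$. It follows that the modification changes each expectation by an amount which tends to 0 as $\ell\to\infty$.

By Claim 2, the modified experiments are identical when the examples come from distinct boxes. Thus for large $\ell$ we have $E_i[F_i]-E_1[F_i]<1/n$ for every $i$. But in experiment $i$ the target is within $\delta$ of $d^i$, so $\Phi$ fails with probability less than $1/n$. This contradicts Lemma 5.1. □

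## 6. When the square root can be avoided

Following [16], a class is *polynomially localized* if there is a polynomial $Q$ such that, for every $N>0$, each member gives mass greater than $1-1/N$ to some set of at most $Q(N)$ points. For such classes the frequentist strategy loses nothing when the target is outside the class.

In the next two proofs, $N$ is a sufficiently large constant multiple of $n$, and $p_1,\dots,p_K$ are given by Lemma 2.5 with $\beta=1/N$.

**Proposition 6.1.** *Every polynomially localized P-represented class has a deterministic proper selector which $(\delta,\delta)$-selects for all $\delta$.*

**Proof.** Choose $k$ minimizing $D^+(f_\sigma,p_k)$, which is a sum over the examples. Let $A_k$ be a set of at most $Q(N)$ points with $d_k(A_k)>1-1/N$. Since $D=2-2\sum\min$,
$$|D(f_\sigma,d_k)-D(d,d_k)|\le2\sum_{x\in A_k}|f_\sigma(x)-d(x)|+2/N.$$
Apply Proposition 2.1 to each point of $\bigcup_kA_k$, with deviation $1/(NQ(N))$. With polynomially many examples, the right-hand side is at most $4/N$ for all $k$, with probability greater than $1-1/n$. The error is then at most $\delta+10/N$. □

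We also use approximate counting [11, 17]. Given a circuit and a number $k$ in unary, a probabilistic P-time machine with an $NP$ oracle estimates the number of accepted inputs within a factor $1+1/k$, with probability at least $1-2^{-k}$. If $NP=RP$, the oracle can be dispensed with.

**Proposition 6.2.** *If $NP=RP$, every P-represented class has a proper selector which $(\delta,3\delta)$-selects for all $\delta$.*

**Proof.** We implement the minimum distance method [6, 19]. Let $b$ be one more than the largest example in the first half of the sample. Then $d([b,\infty))\le1/N$, except with probability at most $(1-1/N)^{\lfloor m/2\rfloor}$.

Let $\bar d$ and $\bar p_k$ be the distributions which agree with $d$ and $p_k$ below $b$ and have their remaining mass at $b$. Points $x\ge b$ contribute at most $1/N$ to $\sum\min(d,p_k)$ and to $\sum\min(\bar d,\bar p_k)$. Hence
$$D(\bar d,\bar p_k)=D(d,d_k)+O(1/N).$$

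Let $\mathscr C$ consist of the sets $\{x<b:p_j(x)>p_k(x)\}$, each with and without the point $b$. For all $j,k$, some $C\in\mathscr C$ satisfies $D(\bar p_j,\bar p_k)=2(\bar p_j(C)-\bar p_k(C))$.

Each $\bar p_k(C)$ is either a sum of the values $p_k(x)$ over a P-time subset of $[0,b)$, or one minus such a sum. We estimate the sum within $O(1/N)$ by approximately counting the integer pairs $(x,y)$ with $x$ in the subset and $1\le y\le bNp_k(x)$, and dividing by $bN$. The second half of the sample estimates each $\bar d(C)$ within $1/N$. All these estimates succeed together with probability greater than $1-1/n$.

Output a $j$ minimizing the estimate of $\max_{C\in\mathscr C}|\bar p_j(C)-\bar d(C)|$. If $D(d,d_i)\le\delta$, this quantity is at most $\delta/2+O(1/N)$ for $i$, hence also for $j$. Therefore $D(\bar p_i,\bar p_j)\le2\delta+O(1/N)$, and $D(d,d_j)\le3\delta+O(1/N)$. □

Two points remain open. For $\delta_0<\delta\le1$, our results only place the optimal proper error between $\delta+\sqrt{\delta(2-\delta)}$ and $\delta+\sqrt{2\delta}$. Also, Theorem 5.4 concerns selectors, whose number of examples does not grow with the length of the indexes. For learners in the sense of Definition 2.3, we have the lower bounds only relative to an oracle.

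We collect the answer to our question in one statement.

**Theorem 6.3.** *Assume that injective one-way functions exist, and let $\delta_0$ be as in Theorem 4.5.*

(a) *For $0<\delta\le\delta_0$, every P-represented class has a proper $(\delta,\varepsilon)$-selector if and only if $\varepsilon\ge\delta+\sqrt{2\delta}$.*

(b) *For $0<\delta\le1$, every P-represented class has a free $(\delta,\varepsilon)$-selector if and only if $\varepsilon\ge\delta/2+\sqrt\delta$.*

*Relative to a suitable oracle, both equivalences hold without any assumption, for learners as well as for selectors.*

**Proof.** Sufficiency follows from Theorems 3.2 and 3.3, whose proofs relativize. Necessity follows from Theorems 4.4 and 4.5, combined with Theorem 5.4 or, relative to an oracle, with Theorem 5.2. □
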